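\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\RL}{\mathrm{RL}}
\newcommand{\PCond}{\texttt{PCond}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Even}{\Pi_{\mathrm{even}}}

\title{Optimal Doubly-Sublinear Proofs For Distribution Testing\\ With Conditional Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biswas, Bun, Canonne and Sivakumar (ITCS 2026) showed that a verifier with pairwise conditional access to a distribution over $N$ elements can tolerantly verify any label-invariant property with polylogarithmically many queries. Their protocol exchanges $\Ot(\sqrt N)$ bits over polylogarithmically many rounds, and its honest prover knows the distribution exactly.

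We give a two-message protocol with polylogarithmic query and communication complexity whose honest prover is itself sublinear. It starts with no knowledge of the distribution and makes $\Ot(\sqrt N)$ oracle calls, which we prove optimal. More generally, we determine the trade-off between the resources of the two parties. If the verifier makes $q$ oracle calls, the parties exchange $c$ bits, and the honest prover uses $s$ samples and $p$ pair queries, then, up to polylogarithmic factors, all label-invariant properties can be verified if and only if
\[
(q+p)\bigl(q^2+s\min\{q,c\}\bigr)\ \ge\ N .
\]
For public-coin protocols the condition is $q^2(q+c)\ge N$, and a single message attains it.
\end{abstract}

\tableofcontents

\section{Introduction}

A property of distributions over $[N]$ is \emph{label-invariant} if it depends only on the multiset of probabilities. Having a given entropy and being close to a distribution of small support are two examples. Testing such properties can take $\Omega(N/\log N)$ samples~\cite{VV11}. Chiesa and Gur~\cite{CG18} proposed handing most of this work to an untrusted prover. Herman and Rothblum~\cite{HR22,HR23} then showed that $\Ot(\sqrt N)$ verifier samples suffice for the whole class, even when the honest prover holds only $\Ot(N)$ samples. A verifier limited to samples cannot do substantially better~\cite{CG18}.

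Biswas, Bun, Canonne and Sivakumar~\cite{BBCS26} broke this barrier by giving the verifier a \emph{pairwise conditional} (\PCond) oracle, which also returns samples conditioned on any chosen pair of elements. Without a prover, $\Omega(N^{1/3})$ calls to this oracle are still needed. With one, their verifier makes only $\Ot(\log^4N)$ calls. The rest of their system is more expensive. It uses $\Ot(\sqrt N)$ communication and $\Ot(\log N)$ rounds, and the honest prover is handed all $N$ probabilities. They list each of these three costs as an open problem.

The last cost determines whether delegation saves any work. A prover also has to get its knowledge from data, and if it must learn the distribution, then the two parties together make a nearly linear number of oracle calls. This leads to our question.

\begin{framed}
\noindent\emph{How many oracle calls does an honest prover need in order to convince a \PCond{} verifier of a label-invariant property, and how does the answer depend on the verifier's queries and on the communication?}
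\end{framed}

\subsection{Our Results}

We answer this question up to polylogarithmic factors. Table~\ref{tab} compares the main cases with earlier work.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Verifier calls & Communication & Rounds & Honest prover\\
\midrule
Samples only~\cite{HR23} & $\Ot(\sqrt N)$ & $\Ot(\sqrt N)$ & $O(1)$ & $\Ot(N)$ samples\\
\PCond~\cite{BBCS26} & $\Ot(\log^4N)$ & $\Ot(\sqrt N)$ & $\Ot(\log N)$ & exact knowledge\\
\midrule
\PCond, this paper & $\Ot(\log^3N)$ & $\Ot(\log^4N)$ & $1$ & $\Ot(\sqrt N)$ calls\\
 & $\Ot(\log^3N)$ & $\Ot(\log^4N)$ & $1$ & $\Ot(N)$ samples only\\
 & $q\poly\log N$ & $q\poly\log N$ & $1$ & $\Ot(\sqrt{N/q})$ calls\\
\bottomrule
\end{tabular}
\caption{Verifying label-invariant properties at constant proximity. In the last row $q\le N^{1/3-\Omega(1)}$. In the last three rows the prover's cost is optimal up to polylogarithmic factors, even among protocols with unlimited communication and rounds.}
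\label{tab}
\end{table}

Our first theorem improves the main theorem of~\cite{BBCS26} in queries, communication and rounds, and makes the prover sublinear.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]\label{thm:intro1}
Let $\Pi$ be a label-invariant property over $[N]$, let $0\le\tau_c<\tau_f\le1$, and put $\tau=\tau_f-\tau_c$ and $L=\log(N/\tau)$. There is a two-message protocol, in which both parties have only \PCond{} access to $\D$, with the following guarantees.
\begin{enumerate}
\item \textbf{Completeness:} If $\TV(\D,\Pi)\le\tau_c$, the honest prover is accepted with probability at least $2/3$.
\item \textbf{Soundness:} If $\TV(\D,\Pi)\ge\tau_f$, every prover, even one that knows $\D$, is rejected with probability at least $2/3$.
\item \textbf{Complexity:} The verifier makes $\Ot(L^3/\tau^5)$ oracle calls and the communication is $\Ot(L^4/\tau^4)$ bits. The honest prover's oracle calls and running time are $\sqrt N\poly(L/\tau)$.
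\end{enumerate}
\end{theorem}

This prover cannot have learned $\D$: it sees $\Ot(\sqrt N)$ bits, whereas describing a general distribution to small constant error takes $\Omega(N)$ bits.

Theorem~\ref{thm:intro1} is one point of a trade-off. Say that a protocol has \emph{cost} $(q,c,s,p)$ if the verifier makes $q$ oracle calls, the communication is $c$ bits, and the honest prover uses $s$ samples and $p$ pair queries. Define
\[
\Phi(q,c,s,p)=(q+p)\bigl(q^2+s\min\{q,c\}\bigr).
\]

\begin{theorem}[Informal Version of Theorem~\ref{thm:lb} and Corollary~\ref{cor:tradeoff}]\label{thm:intro2}
If $\Phi(q,c,s,p)\ge N$, every label-invariant property has a tolerant two-message proof of cost $(q,c,s,p)$, up to a factor $\poly(L/\tau)$ in each entry. Conversely, there is one label-invariant property for which every proof system, with any number of rounds, has $\Phi(q,c,s,p)=\Omega(N/\log N)$.
\end{theorem}

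So for $q\ll N^{1/3}$, the least possible number of oracle calls by the honest prover is, up to polylogarithmic factors,
\[
\min\Bigl\{\frac{N}{q^2},\ \sqrt{\frac{N}{\min\{q,c\}}}\Bigr\}.
\]
For example, with polylogarithmic communication, raising $q$ from $\poly\log N$ to $N^{1/4}$ saves the prover essentially nothing. The boundary case $s=p=0$ matches the $\Omega(N^{1/3})$ bound of~\cite{BBCS26} for testing without a prover.

Our verifier keeps secrets from the prover. The last result determines the price of giving them up.

\begin{theorem}[Informal Version of Theorem~\ref{thm:public} and Corollary~\ref{cor:tradeoff}]
If $q^2(q+c)\ge N$, every label-invariant property has a tolerant non-interactive proof of cost $(q,c,c,0)$, up to factors $\poly(L/\tau)$. Conversely, for the property of Theorem~\ref{thm:intro2}, every public-coin proof system has $q^2(q+c)=\Omega(N/\log N)$, even if its honest prover knows $\D$.
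\end{theorem}

\subsection{Technical Overview}

\paragraph{Comparing With An Element Of Known Mass:} As in~\cite{BBCS26}, the main task is to certify the probability of a typical point $y$. Pair queries give only ratios, so we would like to compare $y$ with an element whose mass is known. The prover can be made to simulate this comparison \emph{exactly}.

The verifier hashes the domain into $R$ cells and tosses a secret coin. On heads it draws a secret sample $x$ and announces its cell. On tails it announces a uniformly random cell, as a decoy. The prover names an element $z$ of the cell, and the verifier makes one pair query on $\{y,z\}$. Whatever $z$ is, Bayes' rule gives
\[
\Pr[\text{heads, $x=z$, and the query returns $y$}]
= R\,\D[y]\cdot\Pr[\text{tails, and the query returns $z$}].
\]
The prover can make both events rare, but it cannot change their ratio. This identity replaces the support-size tests and neighbourhood estimates of~\cite{BBCS26}. It remains true after conditioning on everything the prover sees, so all trials can run in parallel.

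\paragraph{Helping Without Knowing The Distribution:} To keep the two events from being rare, the honest prover only has to name a heavy element of the cell. If $y$ is the $\rho$-th heaviest point, then typically $\D[y]\approx1/\rho$ up to logarithmic factors, and the right number of cells is $R\approx\rho$. The prover can search the cell with about $N/R$ pair queries. It can also look the cell up in a table of about $R$ samples. One of these costs at most about $\sqrt N$. A verifier that runs $t$ times as many trials can use a table $t$ times smaller, and it can take over either job itself. These choices give the function $\Phi$.

\paragraph{Why The Trade-Off Is Tight:} Consider a random support of size $M$ or $2M$, where $M$ is a small multiple of $N/(q+p)$. Blind queries miss the support. What remains is collisions among the verifier's samples, and collisions between its samples and the prover's. We show by a reduction from set disjointness that noticing the second kind takes a lot of communication. The obstacle is that the parties share an oracle, so a short hint from one can lead the other to a hidden element. A union bound over transcripts shows that $c$ bits lead to only $O(c)$ such finds, and the reduction can afford to simulate each of them.

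\subsection{Other Related Work}

\paragraph{Doubly-Sublinear Proofs:} This notion is due to Amir, Goldreich and Rothblum~\cite{AGR25}. For distributions with sample access, Goldreich and Rothblum~\cite{GR25} proved a feasibility result, and Goldreich, Herman and Rothblum~\cite{GHR25} gave prover--verifier trade-offs for farness problems. Canonne et al.~\cite{CPSTY26} also study farness, and Herman~\cite{H24} studies public coins. None of these works uses a conditional oracle.

\paragraph{Conditional Oracles:} These were introduced in~\cite{CFGM13,CRS15}. When arbitrary sets can be conditioned on, histograms can be learned without a prover by estimating the masses of samples~\cite{CFGM13,AFL25}. We follow the same outline. Like Adar, Fischer and Levi~\cite{AFL25}, we use random subsets of dyadic densities. Our hard property is the even uniblock property of~\cite{CFGM13}, and random flat distributions are also the hard instances in~\cite{BBCS26}.

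\paragraph{Sources Of The Techniques:} Asking for a preimage of a random hash value is the set lower bound protocol of Goldwasser and Sipser~\cite{GS86}. Asking for a secret sample, given its hash, is the upper bound protocol of Fortnow~\cite{F87} and Aiello and H{\aa}stad~\cite{AH91}. Our trial mixes the two, and hides real challenges among decoys as in~\cite{BT06,BBCS26}. The cancellation of $\D[z]$ is the detailed-balance identity behind Bennett's acceptance ratio method~\cite{B76}. Reductions from communication complexity to testing go back to~\cite{BBM12}. The rehearsal runs in Section~\ref{sec:public} are in the spirit of~\cite{IR89,U07}.

\section{Preliminaries}

\paragraph{General Notation} Throughout, $N\ge2$ and $\log$ has base $2$. The notation $\Ot(f)$ hides factors polylogarithmic in $f$. We write $\D[x]$ and $\D[S]$ for probabilities, and $\TV(\D,\Pi)=\inf_{\D'\in\Pi}\TV(\D,\D')$. A distribution is \emph{flat} if it is uniform on its support. The \emph{relabelling distance} $\RL(\D,\D')$ is the least total variation distance between $\D$ and a permutation of $\D'$.

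\paragraph{Oracle Access Models} A call to \PCond{} is either a \emph{sample} from $\D$ or a \emph{pair query} $\{y,z\}$. A pair query returns a sample from $\D$ conditioned on $\{y,z\}$, or fails if this set has mass zero. A \emph{duel} between $y$ and $z$ is one pair query, won by the element returned. If the query fails, neither side wins. If $y=z$, a fair coin decides which side wins.

\paragraph{Proof Systems} As is usual in communication complexity, the bits sent so far determine who speaks next. A protocol with communication $c$ therefore has at most $2^c$ transcripts. A \emph{round} is a verifier message followed by a reply. A protocol is \emph{public-coin} if every bit the verifier sends is a fresh fair coin. In that case its oracle calls can be postponed until the interaction ends. A protocol is \emph{non-interactive} if only the prover speaks.

\begin{definition}[Proof Systems And Their Cost]
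A \emph{$(\tau_c,\tau_f)$-proof system} for $\Pi$ consists of a verifier and an honest prover, both randomized algorithms with \PCond{} access to $\D$. If $\TV(\D,\Pi)\le\tau_c$, the verifier accepts the honest prover with probability at least $2/3$. If $\TV(\D,\Pi)\ge\tau_f$, it accepts any prover strategy, which may depend arbitrarily on $\D$, with probability at most $1/3$.

The system has \emph{cost} $(q,c,s,p)$, for integers $q,c\ge1$ and $s,p\ge0$, if in every execution the verifier makes at most $q$ calls, at most $c$ bits are sent, and the honest prover uses at most $s$ samples and $p$ pair queries.
\end{definition}

\begin{definition}[Histogram Protocols]
In a \emph{$\tau$-histogram protocol} the verifier either rejects or outputs a distribution $\widehat\D$. For every $\D$:
\begin{itemize}
\item \textbf{Completeness:} With the honest prover, it outputs $\widehat\D$ with $\RL(\D,\widehat\D)\le\tau$ with probability at least $4/5$.
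\item \textbf{Soundness:} With any prover, it outputs $\widehat\D$ with $\RL(\D,\widehat\D)>\tau$ with probability at most $1/10$.
\end{itemize}
\end{definition}

If $\Pi$ is label-invariant, then $|\TV(\D,\Pi)-\TV(\widehat\D,\Pi)|\le\RL(\D,\widehat\D)$. So a histogram protocol with $\tau=(\tau_f-\tau_c)/3$ gives a $(\tau_c,\tau_f)$-proof system of the same cost: accept exactly when there is an output and $\TV(\widehat\D,\Pi)\le\tau_c+\tau$.

\subsection{Useful Tools}

\begin{lemma}[Tail Bounds]\label{lem:tail}
Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. Then $\Pr[X<\mu/2]\le e^{-\mu/8}$. Also, for all $K>0$ and $\eta\in(0,1]$,
\[
\Pr\bigl[X\ge K\text{ and }|X-\mu|>\eta\mu\bigr]\le2e^{-\eta^2K/6}.
\]
\end{lemma}
\begin{proof}
The first statement is a Chernoff bound. For the second, if $\mu\ge K/2$, use the Chernoff bound $\Pr[|X-\mu|>\eta\mu]\le2e^{-\eta^2\mu/3}$. If $\mu<K/2$, the upper-tail bound gives $\Pr[X\ge K]\le e^{-K/6}$.
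\end{proof}

Let $m=\lceil\log N\rceil$ and identify $[N]$ with a subset of the field $\mathbb F_{2^m}$. A \emph{scale} is a number $R\in\{1,2,4,\dots,2^m\}$. A \emph{random hash at scale $R$} maps $x$ to the first $\log R$ bits of $\xi x+\zeta$, where $\xi\ne0$ and $\zeta$ are uniform and independent. The \emph{cell} of a value $v$ is $C(h,v)=\{x\in[N]:h(x)=v\}$. It has at most $2^m/R$ elements, which can be listed by inverting the affine map.

\begin{lemma}[Random Cells]\label{lem:hash}
Let $h$ be a random hash at scale $R$ and let $v$ be independent of $h$. Each point lies in $C(h,v)$ with probability $1/R$. Each set of at least $R$ points meets $C(h,v)$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
The affine map sends two distinct points to a uniformly random pair of distinct field elements. So one point lies in the cell with probability $1/R$, and two do with probability at most $1/R^2$. By inclusion--exclusion, a set of $R$ points meets the cell with probability at least $1-\binom R2/R^2\ge1/2$.
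\end{proof}

\begin{lemma}[Tournament]\label{lem:tour}
There is an algorithm \texttt{Tournament} that takes a list of $j\ge1$ points, makes $O(j\log j)$ pair queries, and returns a point of the list. With probability at least $1/2$, the mass of this point is at least half the largest mass in the list.
\end{lemma}
\begin{proof}
The first point is the initial champion. Each later point duels the champion $\lceil72\ln(2j)\rceil$ times and replaces it if it wins at least a $7/12$ fraction of the duels. A challenger that is no heavier than the champion wins a duel with probability at most $1/2$. One that is more than twice as heavy wins with probability at least $2/3$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ no challenger of the first kind takes over and every challenger of the second kind does. Then the champion's mass never decreases, and it is at least half the maximum once the heaviest point has been processed.
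\end{proof}

\begin{theorem}[Unique Disjointness \cite{KS92,R92}]\label{thm:disj}
Alice and Bob hold sets $X,Y\subseteq[4n]$ with $|X|=|Y|=n$ and $|X\cap Y|\le1$. Every protocol with shared randomness that decides whether $X\cap Y=\emptyset$, with error at most $1/3$ on each such input, uses $\Omega(n)$ bits.
\end{theorem}

\section{Lower Bounds For Pairwise Conditional Proof Systems}

Let $\Even$ be the set of flat distributions whose support size is a power of $4$. If $M$ is a power of $4$, a flat distribution on $2M$ points has distance at least $1/2$ from $\Even$, because its support size differs from every allowed size by a factor of at least $2$.

On a flat distribution, a pair query can be simulated with a coin and two \emph{membership queries} to the support. In this section we therefore regard the verifier as receiving exactly $q$ samples at the start and making at most $2q$ membership queries. Likewise, the honest prover receives $s$ samples and makes at most $2p$ membership queries. We fix $\delta=10^{-4}$.

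\subsection{Proof Systems With A Bounded Prover}

Fix a protocol of cost $(q,c,s,p)$ and consider the following experiment. Choose a uniformly random pair of sets $A,B\subseteq[N]$ with $|A|=a$, $|B|=q$ and $|A\cap B|=j$. The honest prover's samples are a uniformly random sequence of length $s$ whose set of values is $A$. The verifier's samples are the elements of $B$ in random order. All membership queries are answered according to $A\cup B$. Let $f(a,j)$ be the probability that the verifier accepts.

\begin{lemma}[A Few Common Samples Go Unnoticed]\label{lem:unnoticed}
There is an absolute constant $\kappa\ge1$ such that the following holds. Suppose that $(q+p)M\le\delta N$, that $a,q\le M$, and that $j\cdot\kappa c\log N\le\min\{a,q\}$. Then $|f(a,j)-f(a,0)|\le0.01$.
\end{lemma}
\begin{proof}
Suppose not. Then $j\ge1$. Put $n=\lfloor\min\{a,q\}/j\rfloor\ge(\kappa-1)c\log N$. We solve unique disjointness on inputs $X,Y\subseteq[4n]$.

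\textbf{Embedding:} Let $W$ be the disjoint union of $[4n]\times[j]$ and two padding sets $P_A,P_B$ of sizes $a-nj$ and $q-nj$. Then $|W|=a+q+2nj\le4M\le N$. With shared randomness, choose a uniformly random injection $\iota:W\to[N]$. Alice and Bob set
\[
A=\iota\bigl(P_A\cup(X\times[j])\bigr),\qquad B=\iota\bigl(P_B\cup(Y\times[j])\bigr).
\]
For each fixed input, $(A,B)$ is a uniformly random pair of sets of sizes $a,q$ with intersection size $j|X\cap Y|$.

\textbf{Simulation:} Alice plays the prover and Bob plays the verifier in the experiment above. Alice can answer a membership query $z$ by herself unless $z=\iota(i,i')$ with $i\notin X$. In that case she asks Bob whether $i\in Y$, at a cost of $O(\log N)$ bits, and remembers the answer. Bob does the same. Each transmission carries a constant-size flag saying whether it is a bit of the original protocol or a question. The players abort if either of them needs $c+11$ questions. The total communication is $O(c\log N)$.

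\textbf{Aborts Are Rare:} Fix $X$, $Y$, Alice's private coins, and the restriction of $\iota$ to $P_A\cup(X\times[j])$. The rest of $\iota$ is a uniformly random injection into $[N]\setminus A$. Fix also a possible transcript $\pi$ of the original protocol. Run the prover with the oracle $A\cup B$, reading the verifier's bits from $\pi$ and stopping if the prover's own bits differ from $\pi$.

Even if the preimages of all earlier queries are revealed, each new query outside $A$ lands in $\iota(W)$ with probability at most
\[
\frac{4M}{N-M-2(q+p)}\le\frac{8M}{N}.
\]
There are at most $2(q+p)$ queries. So the probability that at least $k$ distinct queries land in $\iota(W)\setminus A$ is at most $(16(q+p)M/N)^k\le(16\delta)^k\le2^{-k}$.

Alice's actual execution is one of these at most $2^c$ runs, and each of her questions comes from a different query in $\iota(W)\setminus A$. Hence she needs $c+11$ questions with probability at most $2^{-11}$. The same argument applies to Bob. The players abort with probability less than $0.001$.

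\textbf{Conclusion:} The simulation accepts every disjoint input with probability within $0.001$ of $f(a,0)$, and every intersecting input with probability within $0.001$ of $f(a,j)$. A constant number of repetitions, followed by a threshold, therefore solves unique disjointness with $O(c\log N)$ bits. The hidden constant does not depend on $\kappa$. For large $\kappa$ this contradicts Theorem~\ref{thm:disj}.
\end{proof}

\begin{theorem}[Lower Bound On The Cost]\label{thm:lb}
There is an absolute constant $\gamma>0$ such that every $(0,1/2)$-proof system for $\Even$ of cost $(q,c,s,p)$ satisfies
\[
(q+p)\bigl(q^2+s\min\{q,\,c\log N\}\bigr)\ge\gamma N.
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=0.01/(1+\kappa)$ and $\gamma=\varepsilon\delta/4$, and suppose that the inequality fails. Then $q+p\le\delta N$. Let $M$ be the largest power of $4$ that is at most $\delta N/(q+p)$. We have
\begin{equation}\label{eq:M}
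(q+p)M\le\delta N,\qquad q^2+s\min\{q,c\log N\}\le\varepsilon M.
\end{equation}

In the \emph{yes experiment}, $\D$ is flat on a uniformly random set of size $M$, and the prover is honest. In the \emph{no experiment}, $\D$ is flat on a uniformly random set of size $2M$. The cheating prover chooses a uniformly random half of the support and runs the honest strategy. It supplies samples from that half, and answers membership queries according to the whole support. The two acceptance probabilities must differ by at least $1/3$.

In either experiment, let $A$ and $B$ be the sets of values sampled by the prover and the verifier. Put $a=|A|$ and $J=|A\cap B|$. The law of $a$ is the same in both experiments, and $a\le\min\{s,M\}$. We show that both acceptance probabilities are close to $\E f(a,0)$.

First, condition on the two sample sequences. By symmetry, each point outside $A\cup B$ is in the support with probability at most $2M/N$. The execution with oracle $A\cup B$ agrees with the true execution unless it queries such a point of the support. So changing the oracle to $A\cup B$ changes the acceptance probability by at most $2(q+p)\cdot2M/N\le4\delta$.

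Second, $|B|=q$ except with probability $q^2/M\le\varepsilon$. The probability of any given pair of sample sequences depends only on $|A|$, $|B|$ and $|A\cap B|$. So, conditioned on $|B|=q$ and on $(a,J)$, the modified execution accepts with probability exactly $f(a,J)$.

Third, call $J$ \emph{large} if $J\cdot\kappa c\log N>\min\{a,q\}$. We have $\E[J\mid a]\le qa/M$. If $q\le c\log N$, then $\Pr[J\ne0]\le qs/M\le\varepsilon$ by~\eqref{eq:M}. If $q>c\log N$, then for each $a\ge1$, Markov's inequality and~\eqref{eq:M} give
\[
\Pr[J\text{ is large}\mid a]\le\frac{\kappa c\log N\cdot\max\{a,q\}}{M}\le\frac{\kappa(sc\log N+q^2)}{M}\le\kappa\varepsilon,
\]
while $a=0$ forces $J=0$. In both cases $J$ is large with probability at most $\kappa\varepsilon$.

When $J$ is not large, Lemma~\ref{lem:unnoticed} applies. So both acceptance probabilities are within $4\delta+(1+\kappa)\varepsilon+0.01<0.03$ of $\E f(a,0)$, a contradiction.
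\end{proof}

\begin{remark}
If $q=\poly\log N$, the theorem gives $(s+1)(p+1)\ge N/\poly\log N$ for every $c$. Thus the honest prover makes at least $\sqrt N/\poly\log N$ calls. If it makes no pair queries, it needs $N/\poly\log N$ samples.
\end{remark}

\subsection{Public-Coin Proof Systems}\label{sec:public}

\begin{theorem}[Lower Bound For Public Coins]\label{thm:public}
There is an absolute constant $\gamma'>0$ such that every public-coin $(0,1/2)$-proof system for $\Even$ with $q$ verifier calls and communication $c$ satisfies $q^2(q+c\log N)\ge\gamma'N$. This holds even if the honest prover knows $\D$.
\end{theorem}
\begin{proof}
Let $\varepsilon>0$ be a constant that is sufficiently small compared with $\delta^2$. Put $\gamma'=\varepsilon\delta/4$, and suppose that the inequality fails. Let $M$ be the largest power of $4$ that is at most $\delta N/q$. Then $qM\le\delta N$ and $q(q+c\log N)\le\varepsilon M$. Put $k=\lceil c/\delta\rceil$, so that $kq\le M/2$.

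Choose uniformly random sets $S_0\subset S_1$ of sizes $M$ and $2M$. Let $\pi$ be a transcript of the interaction with the honest prover for the flat distribution on $S_0$. For $i\in\{0,1\}$, an \emph{$i$-run} executes the verifier's final computation on $\pi$, with fresh coins, fresh samples from $S_i$, and membership oracle $S_i$. A $0$-run accepts with probability at least $2/3$. A $1$-run accepts with probability at most $1/3$: the verifier's messages do not depend on its input, so a prover that knows $S_1$ can produce $\pi$ by choosing $S_0$ itself.

Say that an $i$-run \emph{discovers} $z$ if it queries $z$, $z\in S_i$, and $z$ is not among its own samples.

\textbf{Step 1: A Short List Predicts The Discoveries.} Fix $i$ and rehearse $k$ independent $i$-runs with the same $S_0,S_1,\pi$. Let $Z$ be the set of points that some run discovers. Let $Z'\subseteq Z$ consist of those that no run samples.

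Condition on the coins and samples of all the runs, but not on $\pi$. The unsampled part of $S_i$ is then uniformly random. For a fixed transcript $\pi'$, let $Q_{\pi'}$ be the number of unsampled points of $S_i$ that the runs query when executed on $\pi'$. There are at most $2qk\le M$ queries. Given the past, each new query to an unsampled point hits $S_i$ with probability at most $2M/(N-2M)\le4M/N$. Hence $\E\,2^{Q_{\pi'}}\le(1+4M/N)^{2qk}\le e^{8\delta k}$. By Jensen's inequality,
\[
\E|Z'|\le\E\max_{\pi'}Q_{\pi'}\le\log\sum_{\pi'}\E\,2^{Q_{\pi'}}\le c+12\delta k\le13\delta k.
\]

Now condition instead on $S_0,S_1,\pi$, and fix $z\in S_i$. A single run discovers $z$ with some probability $d$ and samples it with some probability $u\le q/M$. These two events are disjoint, so
\[
\Pr[z\in Z']=(1-u)^k-(1-u-d)^k\ge(1-u)^k\bigl(1-(1-d)^k\bigr)\ge\tfrac12\Pr[z\in Z].
\]
It follows that $\E|Z|\le26\delta k$.

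Go through the runs in order, starting with an empty list. Whenever a run discovers a point that is not on the list, add one such point. At most $|Z|$ runs add a point. Let $F_i$ be the list just before a uniformly chosen run. Given $S_0,S_1,\pi$, that run is independent of $F_i$. So $|F_i|\le k$, and a fresh $i$-run discovers a point outside $F_i$ with probability at most $26\delta$.

\textbf{Step 2: Removing The Oracle.} Let $F=(F_0\cup F_1)\cap S_0$ and $\alpha=(\pi,F)$. For a sample sequence $B$, let $g(\alpha,B)$ be the probability that the verifier accepts on $\pi$ and $B$ when its membership queries are answered according to $F\cup B$. A fresh $i$-run with samples $B$ has $F\cup B\subseteq S_i$, so it receives these same answers unless it discovers a point outside $F$.

For $i=0$ this has probability at most $26\delta$. For $i=1$ we must add the probability of discovering a point of $S_1\setminus S_0$. Until that happens, the run agrees with the execution whose oracle is $S_0\cup B$. Given $S_0,\pi,B$, each point outside $S_0\cup B$ lies in $S_1$ with probability at most $2M/N$. So the added probability is at most $2q\cdot2M/N\le4\delta$. For both values of $i$, the acceptance probability is therefore within $30\delta$ of $\E g(\alpha,B)$, where $B$ is sampled from $S_i$.

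\textbf{Step 3: The Samples Look Uniform.} The variable $\alpha$ takes at most $2^\beta$ values, where $\beta=c+2k\log(N+1)=O(c\log N/\delta)$. Given $S_i$, the sequence $B$ is independent of $\alpha$. At a cost of $q^2/M\le\varepsilon$ in total variation, assume that $B$ is sampled without replacement.

Order $S_i$ at random and cut off $\nu=\lfloor|S_i|/q\rfloor\ge M/(2q)$ consecutive blocks $B_1,\dots,B_\nu$ of length $q$. Each pair $(\alpha,B_j)$ has the law of $(\alpha,B)$. Together the blocks form a uniformly random sequence of at most $2M$ distinct elements of $[N]$. By subadditivity of entropy,
\[
\nu H(B\mid\alpha)\ge H(B_1,\dots,B_\nu)-H(\alpha)\ge\nu q\log(N-2M)-\beta.
\]
Let $U$ be uniform on $[N]^q$ and independent of $\alpha$. The relative entropy of $(\alpha,B)$ with respect to $(\alpha,U)$ is
\[
q\log N-H(B\mid\alpha)\le q\log\frac{N}{N-2M}+\frac{2q\beta}{M}\le6\delta+O(\varepsilon/\delta)\le7\delta.
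\]
By Pinsker's inequality, an $i$-run accepts with probability within $30\delta+\varepsilon+\sqrt{7\delta}<0.05$ of $\E g(\alpha,U)$. This number does not depend on $i$, a contradiction.
\end{proof}

\begin{remark}
The preprint of~\cite{BBCS26} uses the words ``public-coin'' in the heading of its main theorem. Its test for large supports hides a sample and a permutation from the prover. That protocol is therefore not public-coin in the sense used here, and it does not conflict with Theorem~\ref{thm:public}.
\end{remark}

\section{Probability Mass Verification}

This section gives a one-round protocol after which the verifier can estimate the mass of a typical point with no further help. Fix $\eta\in(0,1/200]$ and set
\[
L=\Bigl\lceil\log\frac{4N}{\eta}\Bigr\rceil,\quad
\theta=\frac\eta L,\quad
K=\Bigl\lceil\frac{6}{\eta^2}\ln\frac{4L}{\eta}\Bigr\rceil,\quad
n_0=\Bigl\lceil\frac{1536K}{\theta}\Bigr\rceil,\quad
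\lambda=\Bigl\lceil\frac{16}{\theta}\ln\frac1\eta\Bigr\rceil.
\]
There are $m+1\le L$ scales.

\begin{definition}[Regular Points]
Sort $[N]$ by non-increasing mass, breaking ties by label, and let $\rank(y)$ be the position of $y$. The point $y$ is \emph{regular} if $\rank(y)\,\D[y]\ge\theta$.
\end{definition}

The points that are not regular have total mass at most
\begin{equation}\label{eq:irregular}
\sum_{i=1}^N\frac\theta i\le\theta L=\eta.
\end{equation}

\begin{framed}
\begin{center}\textbf{Protocol 1: Certified Masses}\end{center}
\noindent\textbf{Common Input:} $N$, $\eta$, and positive integers $w,b,t$ with $wbt\ge N$.

\smallskip\noindent
A scale $R$ is a \emph{search scale} if $2^m/R\le w$. Any other scale with $R\le b$ is a \emph{table scale}. The remaining scales are unused. There are $n_0$ trials at each search scale and $tn_0$ trials at each table scale. All trials run in parallel.

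\begin{enumerate}
\item \textbf{Verifier $\to$ Prover:} Independently for each trial, draw a random hash $h$ at its scale and toss a fair coin. On heads, draw $x$ from $\D$ and set $v=h(x)$. On tails, set $x=\star$ and draw $v$ uniformly from the $R$ possible values. Send the \emph{challenge} $(h,v)$ and keep the \emph{secret} $x$.

\item \textbf{Prover $\to$ Verifier:} For each challenge, send a list of at most $4\lambda$ points of $C(h,v)$. The honest prover draws one \emph{table} of $\lambda b$ samples and answers as follows.
\begin{itemize}
\item At a search scale, it runs \texttt{Tournament} on the whole cell and sends the result. If the cell is empty, it sends the empty list.
\item At a table scale $R$, it sends the distinct points among the first $\lambda R$ table entries that lie in the cell, stopping after $4\lambda$ of them.
\end{itemize}

\item \textbf{Verifier Computation:} For each trial, delete any listed points outside the cell. If none remain, the trial is \emph{void}. Otherwise run \texttt{Tournament} on the list to obtain the trial's \emph{representative} $z$.
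\end{enumerate}

\noindent\textbf{Procedure \texttt{Estimate}$(y)$:} For each trial that is not void, run one fresh duel between $y$ and $z$. The trial is a \emph{real hit} if $x=z$ and $y$ wins. It is a \emph{decoy hit} if $x=\star$ and $z$ wins. Let $X_R$ and $Y_R$ count the real and decoy hits at scale $R$. If some scale has $\min\{X_R,Y_R\}\ge K$, return $X_R/(RY_R)$ for the smallest such $R$. Otherwise return $\bot$.
\end{framed}

Let $\mathcal F$ consist of all the challenges, the prover's randomness (including its table), the lists, and the representatives.

\begin{lemma}[The Prover Cannot Change The Odds]\label{lem:odds}
Fix any prover and any $y$ with $\D[y]>0$. Conditioned on $\mathcal F$, the outcomes of the trials in \texttt{Estimate}$(y)$ are independent, and each trial at scale $R$ satisfies
\[
\Pr[\text{real hit}\mid\mathcal F]=R\,\D[y]\cdot\Pr[\text{decoy hit}\mid\mathcal F].
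\]
\end{lemma}
\begin{proof}
The pairs (challenge, secret) are independent across trials. So the secrets are independent given all the challenges, and the law of each depends only on its own challenge. The rest of $\mathcal F$ is computed from the challenges using randomness independent of the secrets. Conditioning on it does not change this product law.

Fix a trial with cell $C$, and put $\omega=1/R+\D[C]$. By Bayes' rule, its secret equals $\star$ with conditional probability $1/(R\omega)$, and equals $x'\in C$ with conditional probability $\D[x']/\omega$. If the trial is void, both sides of the identity are zero. Otherwise $z\in C$. The duels are fresh, so the outcomes are independent, and
\[
\Pr[\text{real hit}\mid\mathcal F]=\frac{\D[z]}{\omega}\cdot\frac{\D[y]}{\D[y]+\D[z]},\qquad
\Pr[\text{decoy hit}\mid\mathcal F]=\frac{1}{R\omega}\cdot\frac{\D[z]}{\D[y]+\D[z]}.
\]
These formulas also hold when $z=y$, and they give the identity.
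\end{proof}

Call a number $u$ \emph{accurate for $y$} if $\frac{1-\eta}{1+\eta}\le\frac{u}{\D[y]}\le\frac{1+\eta}{1-\eta}$.

\begin{theorem}[Certified Masses]\label{thm:mass}
Fix $\D$ and a point $y$ with $\D[y]>0$. Run Protocol 1 and then \texttt{Estimate}$(y)$.
\begin{enumerate}
\item \textbf{Completeness:} If the prover is honest and $y$ is regular, the result is $\bot$ with probability at most $2\eta$.
\item \textbf{Soundness:} For every prover, the result is an inaccurate number with probability at most $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Completeness:} Let $\rho=\rank(y)$ and let $G$ be the set of points of rank at most $\rho$. Each point of $G$ has mass at least $\D[y]$, and $\theta\le\rho\D[y]\le1$.

\emph{Choosing a scale.} We find a scale $R$ that is in use, with $n$ trials, such that
\begin{equation}\label{eq:scale}
R\le(\rho+1)/2\qquad\text{and}\qquad nR\ge n_0\rho/16.
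\end{equation}
Let $R_1$ be the largest power of $2$ that is at most $(\rho+1)/2$. Then $R_1>\rho/4$. If $R_1$ is in use, take $R=R_1$. Otherwise $b<R_1<2^m/w<2N/w\le2bt$. In this case let $R$ be the largest power of $2$ that is at most $b$. Since $R<R_1$, it is not a search scale, so it is a table scale. Also $tR>bt/2>R_1/4>\rho/16$. This proves~\eqref{eq:scale}.

\emph{The table.} Suppose that $R$ is a table scale. Call the table \emph{good} if its first $\lambda R$ entries contain $R$ distinct points of $G$. While fewer than $R$ have appeared, at least $\rho-(R-1)\ge\rho/2$ points of $G$ are unseen, and their total mass is at least $\theta/2$. So the table fails to be good with probability at most $\Pr[\mathrm{Bin}(\lambda R,\theta/2)<R]$. This binomial has mean at least $8R\ln(1/\eta)$, so the probability is at most $\eta$ by Lemma~\ref{lem:tail}. Fix a good table. If $R$ is a search scale, fix any table. The trials at scale $R$ are now independent and identically distributed.

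\emph{Decoy hits are frequent.} Consider a trial at scale $R$ whose coin is tails, so that $v$ is independent of $h$. At a search scale, the cell meets $G$ with probability at least $1/2$ by Lemma~\ref{lem:hash}. At a table scale, with probability at least $1/2$ the cell contains a point of $G$ from the first $\lambda R$ entries. The expected number of those entries in the cell is $\lambda$, so the list is cut short with probability at most $1/4$.

In both cases, with probability at least $1/4$ the representative is the result of a tournament that includes a point of $G$. By Lemma~\ref{lem:tour}, we then have $\D[z]\ge\D[y]/2$ with probability at least $1/2$. If so, $z$ wins its duel with probability at least $1/3$. Including the coin, a trial is a decoy hit with probability at least $\frac12\cdot\frac14\cdot\frac12\cdot\frac13=\frac1{48}$.

\emph{Both counts are large.} By Lemma~\ref{lem:odds} and~\eqref{eq:scale},
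\[
\E X_R=R\,\D[y]\,\E Y_R\ge\frac{nR\,\D[y]}{48}\ge\frac{n_0\theta}{768}\ge2K.
\]
Since $R\,\D[y]\le\rho\D[y]\le1$, we also have $\E Y_R\ge2K$. By Lemma~\ref{lem:tail}, each count is below $K$ with probability at most $e^{-K/4}\le\eta/2$. Adding the probability that the table is not good gives $2\eta$.

\textbf{Soundness:} Condition on $\mathcal F$. By Lemma~\ref{lem:odds}, each $X_R$ and each $Y_R$ is a sum of independent Bernoulli variables, and $\E[X_R\mid\mathcal F]=R\,\D[y]\,\E[Y_R\mid\mathcal F]$. There are at most $2L$ counts. By Lemma~\ref{lem:tail}, except with probability $4Le^{-\eta^2K/6}\le\eta$, every count that reaches $K$ lies between $1-\eta$ and $1+\eta$ times its conditional mean. On this event, $X_R/(RY_R)$ is accurate at every scale where both counts reach $K$.
\end{proof}

\section{Interactive Proofs For Label-Invariant Properties}

It remains to turn mass estimates into a histogram. For $r>0$ and $u>0$, define
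\[
n_\D(r)=|\{x:\D[x]>r\}|,\qquad\varphi_u(r)=\frac{\mathbf 1[r<u]}{u}.
\]
Then $n_\D=\E_{y\sim\D}\,\varphi_{\D[y]}$. Writing $\|\cdot\|$ for the $L_1$ norm on $(0,\infty)$, we have
\begin{equation}\label{eq:phi}
\|n_\D\|=\|\varphi_u\|=1,\qquad\|\varphi_u-\varphi_{u'}\|=2(1-u/u')\quad\text{for }u\le u'.
\end{equation}

\begin{lemma}[Sampling Error]\label{lem:sampling}
Let $y_1,\dots,y_k$ be independent samples from $\D$, where $k\ge L/\eta^2$. Then $\bar n=\frac1k\sum_i\varphi_{\D[y_i]}$ satisfies $\E\|\bar n-n_\D\|\le3\eta$.
\end{lemma}
\begin{proof}
Both functions vanish for $r\ge1$. For every $r$ we have $\E|\bar n(r)-n_\D(r)|\le2n_\D(r)\le2N$. So the interval $(0,\eta/N]$ contributes at most $2\eta$. For the rest, note that
\[
\operatorname{Var}\bar n(r)\le\frac1k\sum_{x:\D[x]>r}\frac1{\D[x]}\le\frac{n_\D(r)}{kr}.
\]
By Cauchy--Schwarz and $\|n_\D\|=1$, the remaining contribution is at most
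\[
\int_{\eta/N}^1\sqrt{\frac{n_\D(r)}{kr}}\,dr\le\sqrt{\frac{\ln(N/\eta)}{k}}\le\eta.\qedhere
\]
\end{proof}

Let $g\ge0$ be a non-increasing step function on $(0,\infty)$ with bounded support. The procedure $\texttt{Round}(g)$ is as follows. Let $g^\circ(r)$ be the element of $\{0,\dots,N\}$ nearest to $g(r)$, with ties rounded down. For $j\in[N]$, let $e_j$ be the length of $\{r:g^\circ(r)\ge j\}$. Reject if $e=0$, and otherwise output the distribution $e/\|e\|_1$.

\begin{lemma}[Rounding]\label{lem:round}
If $\|g-n_\D\|\le\varepsilon<1/2$, then $\texttt{Round}(g)$ outputs $\widehat\D$ with $\RL(\D,\widehat\D)\le2\varepsilon$.
\end{lemma}
\begin{proof}
The function $n_\D$ takes values in $\{0,\dots,N\}$, so $|g^\circ-n_\D|\le2|g-n_\D|$ pointwise. Let $d_j$ be the $j$-th largest probability of $\D$. It equals the length of $\{r:n_\D(r)\ge j\}$. This set and $\{r:g^\circ(r)\ge j\}$ are intervals starting at $0$, so
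\[
\|e-d\|_1=\int_0^\infty\sum_{j=1}^N\bigl|\mathbf 1[g^\circ(r)\ge j]-\mathbf 1[n_\D(r)\ge j]\bigr|\,dr=\|g^\circ-n_\D\|\le2\varepsilon<1.
\]
In particular $e\ne0$. Normalizing moves $e$ by $|1-\|e\|_1|\le2\varepsilon$. Hence $\|\widehat\D-d\|_1\le4\varepsilon$, which gives the claim.
\end{proof}

\subsection{A Doubly-Sublinear Proof System For Histograms}

\begin{framed}
\begin{center}\textbf{Protocol 2: Certified Histogram}\end{center}
\noindent\textbf{Common Input:} $N$, $\tau\in(0,1]$, and positive integers $w,b,t$ with $wbt\ge N$. Set $\eta=\tau/200$ and $k=\lceil L/\eta^2\rceil$.
\begin{enumerate}
\item \textbf{Verifier $\leftrightarrow$ Prover:} Run Protocol 1 once.
\item \textbf{Verifier Computation:} Draw fresh samples $y_1,\dots,y_k$ and compute $u_i=\texttt{Estimate}(y_i)$. Reject if more than $30\eta k$ of the results are $\bot$.
\item \textbf{Final Output:} Return $\texttt{Round}(\widehat n)$, where $\widehat n=\frac1k\sum_{i:u_i\ne\bot}\varphi_{u_i}$.
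\end{enumerate}
\end{framed}

\begin{theorem}[One-Round Histogram Protocol]\label{thm:main}
Protocol 2 is a one-round $\tau$-histogram protocol. With $L=\Theta(\log(N/\tau))$ as above, its complexity is as follows.
\begin{enumerate}
\item \textbf{Verifier:} $t\cdot\Ot(L^3/\tau^5)$ oracle calls.
\item \textbf{Communication:} $t\cdot\Ot(L^4/\tau^4)$ bits.
\item \textbf{Honest Prover:} $b\cdot\Ot(L/\tau)$ samples and $w\cdot\Ot(L^2/\tau^3)$ pair queries.
\end{enumerate}
For $t=1$ and $w=b=\lceil\sqrt N\rceil$, the verifier runs in time $\poly(L/\tau)$ and the prover in time $\sqrt N\poly(L/\tau)$. For $t=w=1$ and $b=N$, the prover makes no pair queries.
\end{theorem}
\begin{proof}
We first bound the error of the output against an arbitrary prover. Let $f_\bot$ be the fraction of the $u_i$ that equal $\bot$, and let $f_{\mathrm{bad}}$ be the fraction that are inaccurate numbers. Each $y_i$ is independent of Protocol 1, so Theorem~\ref{thm:mass} gives $\E f_{\mathrm{bad}}\le\eta$. By Lemma~\ref{lem:sampling} and Markov's inequality, the event
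\[
\mathcal E:\qquad\|\bar n-n_\D\|+2f_{\mathrm{bad}}\le50\eta
\]
has probability at least $9/10$. By~\eqref{eq:phi}, an accurate $u_i$ satisfies $\|\varphi_{u_i}-\varphi_{\D[y_i]}\|\le4\eta$. Therefore
\[
\|\widehat n-\bar n\|\le f_\bot+4\eta+2f_{\mathrm{bad}}.
\]
If $\mathcal E$ holds and $f_\bot\le30\eta$, then $\|\widehat n-n_\D\|\le84\eta<1/2$. By Lemma~\ref{lem:round}, the verifier then outputs $\widehat\D$ with $\RL(\D,\widehat\D)\le168\eta\le\tau$.

\textbf{Completeness:} For the honest prover, \eqref{eq:irregular} and Theorem~\ref{thm:mass} give $\E f_\bot\le3\eta$. So $f_\bot\le30\eta$ with probability at least $9/10$. This event and $\mathcal E$ both hold with probability at least $4/5$.

\textbf{Soundness:} If $f_\bot>30\eta$, the verifier rejects. So it can output a distribution at relabelling distance more than $\tau$ only when $\mathcal E$ fails, which has probability at most $1/10$.

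\textbf{Complexity:} We have $n_0=\Ot(L/\tau^3)$, $\lambda=\Ot(L/\tau)$ and $k=O(L/\tau^2)$. There are at most $Ltn_0=t\cdot\Ot(L^2/\tau^3)$ trials. Each costs the verifier at most one sample, $O(\lambda\log\lambda)$ pair queries for the tournament, and $k$ duels. The verifier also draws the $k$ points $y_i$. Each trial takes $O(\lambda L)$ bits of communication.

The prover draws $\lambda b$ samples. The bounds $2^m/R$ on the cell sizes sum to at most $2w$ over the search scales, so it makes $O(n_0wL)$ pair queries. If $w=1$, the searched cells have at most one point and need no queries.

Finally, take $t=1$ and $w=b=\lceil\sqrt N\rceil$. The prover answers a challenge by listing a cell or by hashing its table, in time $\sqrt N\poly(L/\tau)$. Every nonzero $e_j$ in \texttt{Round} equals some $u_i$. The verifier can therefore compute $\widehat\D$, as a list of at most $k$ probabilities with their multiplicities, in time $\poly(L/\tau)$.
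\end{proof}

Together with the reduction in Section 2, this proves Theorem~\ref{thm:intro1}. The final comparison of $\widehat\D$ with $\Pi$ uses no oracle calls or communication. Its running time depends on $\Pi$.

\subsection{Attaining The Whole Trade-Off}

\begin{corollary}[Matching Upper Bounds]\label{cor:tradeoff}
There is a factor $\Lambda=\poly(\log N,1/\tau)$ such that the following holds for all integers $q,c\ge1$ and $s,p\ge0$.
\begin{enumerate}
\item If $\Phi(q,c,s,p)\ge N$, there is a one-round $\tau$-histogram protocol of cost $(\Lambda q,\Lambda c,\Lambda s,\Lambda p)$.
\item If $q^2(q+c)\ge N$, there is a non-interactive $\tau$-histogram protocol of cost $(\Lambda q,\Lambda c,\Lambda c,0)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The verifier may answer the search scales, the table scales, or both, by running the honest strategy with its own oracle and without consulting the secrets. Those challenges need not be sent, and the table is drawn by the party that answers the table scales. Lemma~\ref{lem:odds} uses only that the lists are computed from the challenges with randomness independent of the secrets. So the analysis is unchanged.

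For the first part, take $w=2\max\{q,p\}$. The prover answers the search scales if $p>q$, and the verifier does otherwise. These scales have at most $Ln_0$ trials in total, so they need only $\poly(L/\tau)$ bits. For the table scales there are two cases.
\begin{itemize}
\item If $q^2\ge s\min\{q,c\}$, take $b=2q$ and $t=q$, and let the verifier answer them.
\item Otherwise take $b=2s$ and $t=\min\{q,c\}$, and let the prover answer them. This needs at most $c\poly(L/\tau)$ bits.
\end{itemize}
In both cases $t\le q$ and $wbt\ge\Phi(q,c,s,p)\ge N$. The counts in the proof of Theorem~\ref{thm:main} give the stated cost.

For the second part, take $w=t=q$ and $b=2\max\{q,c\}$, so that $wbt\ge q^2(q+c)\ge N$. If $c>q$, the prover draws the table and sends it as the only message. Otherwise the verifier draws the table. The verifier then generates all the challenges and answers them itself. Even a dishonest table is independent of the secrets, so the analysis again applies.
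\end{proof}

For $\tau=1/6$, Theorems~\ref{thm:lb} and~\ref{thm:public} show that neither condition can be weakened by more than a polylogarithmic factor.

\section{Conclusion And Open Problems}

With pair queries, a polylogarithmic verifier can check any label-invariant property in one round, helped by a prover that makes $\Ot(\sqrt N)$ oracle calls. The function $\Phi$ describes all the ways of sharing this work, up to polylogarithmic factors. The following questions are not settled here.
\begin{enumerate}
\item We have not optimized the powers of $\log N$ and $1/\tau$, and in particular we do not address the first two open problems of~\cite{BBCS26}. How few calls can a one-round verifier make when the prover is limited to $\Ot(\sqrt N)$ calls?
\item The factor $\log N$ multiplying $c$ in Theorems~\ref{thm:lb} and~\ref{thm:public} comes from naming the elements that a party finds. Can it be removed?
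\item Our cost measure adds together the verifier's samples and its pair queries. What is the trade-off when they are counted separately?
\end{enumerate}

\begin{thebibliography}{CPSTY26}\small
\bibitem[AFL25]{AFL25} T. Adar, E. Fischer, A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518, 2025.
\bibitem[AGR25]{AGR25} N. Amir, O. Goldreich, G. Rothblum. Doubly sub-linear interactive proofs of proximity. ITCS 2025.
\bibitem[AH91]{AH91} W. Aiello, J. H{\aa}stad. Statistical zero-knowledge languages can be recognized in two rounds. \emph{J. Comput. Syst. Sci.}, 1991.
\bibitem[BBCS26]{BBCS26} A. Biswas, M. Bun, C. Canonne, S. Sivakumar. Interactive proofs for distribution testing with conditional oracles. ITCS 2026. Preprint: ECCC TR25-198, November 2025.
\bibitem[BBM12]{BBM12} E. Blais, J. Brody, K. Matulef. Property testing lower bounds via communication complexity. \emph{Computational Complexity}, 2012.
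\bibitem[Ben76]{B76} C. H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.}, 1976.
\bibitem[BT06]{BT06} A. Bogdanov, L. Trevisan. On worst-case to average-case reductions for NP problems. \emph{SIAM J. Comput.}, 2006.
\bibitem[CFGM13]{CFGM13} S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. ITCS 2013.
\bibitem[CG18]{CG18} A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS 2018.
\bibitem[CPSTY26]{CPSTY26} C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, Q. Yang. Verification of statistical properties: redefining the possible. arXiv:2611.26951, 2026.
\bibitem[CRS15]{CRS15} C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. \emph{SIAM J. Comput.}, 2015.
\bibitem[For87]{F87} L. Fortnow. The complexity of perfect zero-knowledge. STOC 1987.
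\bibitem[GHR25]{GHR25} O. Goldreich, T. Herman, G. Rothblum. Interactive proof systems for FARNESS. Manuscript, December 2025.
\bibitem[GR25]{GR25} O. Goldreich, G. Rothblum. On doubly-sublinear interactive proofs for distributions. ECCC TR25-200, 2025.
\bibitem[GS86]{GS86} S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.
\bibitem[Her24]{H24} T. Herman. Public coin interactive proofs for label-invariant distribution properties. RANDOM 2024.
\bibitem[HR22]{HR22} T. Herman, G. Rothblum. Verifying the unseen: interactive proofs for label-invariant distribution properties. STOC 2022.
\bibitem[HR23]{HR23} T. Herman, G. Rothblum. Doubly-efficient interactive proofs for distribution properties. FOCS 2023.
\bibitem[IR89]{IR89} R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.
\bibitem[KS92]{KS92} B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.}, 1992.
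\bibitem[Raz92]{R92} A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 1992.
\bibitem[Unr07]{U07} D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
\bibitem[VV11]{VV11} G. Valiant, P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC 2011.
\end{thebibliography}

\end{document}
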